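\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem*{lem}{Lemma}
\newtheoremstyle{dotless}{}{}{\itshape}{}{\bfseries}{}{ }{}
\theoremstyle{dotless}
\newtheorem*{cor}{Corollary}
\newcommand{\e}{{\rm e}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\E}{{\rm E}}
\newcommand{\cD}{\mathcal D}
\newcommand{\cI}{\mathcal I}

\begin{document}

\begin{center}
{\large\bf ONE-SIDED VALIDITY OF BAYESIAN GENERALIZED PARETO\\[2pt]
EXTRAPOLATION FOR TAILS WITH MONOTONE SHAPE}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\noindent{\it Abstract:}
Threshold excesses are only approximately Generalized Pareto (GP), and existing coverage results for the GP posterior assume that the resulting bias is negligible. We show that, for one-sided inference beyond the largest observation, this assumption can be replaced by monotonicity of the penultimate shape, the derivative of the reciprocal hazard. We use independent uniform priors on $\log\sigma$ and on $\xi\geq-1$. If the penultimate shape is non-increasing, then every sample of at least three excesses can be matched with a GP sample for which the true tail is at least as heavy and the posterior tail is at least as light. If the shape also stays in a compact subset of $(-1/2,\infty)$ then, for independent excesses, the ordinary upper credible limits for return levels have at least their nominal coverage asymptotically. This holds simultaneously for all return levels beyond the data, uniformly over such distributions, and without raising the threshold. The bound is attained by GP distributions. For non-decreasing shapes the same is true of lower limits.
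\end{quotation}

\section{Introduction}

A threshold-based extreme value analysis models the excesses $Z=X-u$ of a threshold $u$ by a Generalized Pareto (GP) distribution, with survivor function
\begin{equation}
\bar F_\theta(z)=(1+\xi z/\sigma)_+^{-1/\xi},\qquad z>0,\quad \theta=(\sigma,\xi),
\end{equation}
read as $\exp(-z/\sigma)$ when $\xi=0$. The fitted model is then used to estimate return levels larger than any observation. The justification is the limit theorem of Pickands (1975), so at the threshold actually used the model is usually false.

Bayesian analyses often use a reference prior. Northrop and Attalides (2016) studied when such priors give a proper posterior. In particular, they showed that three excesses suffice for the uniform prior of Pickands (1994), and they proposed truncating the maximal data information (MDI) prior to $\xi\geq-1$. Propriety ensures that a credible limit for a return level exists. It does not say whether the limit can be trusted when the excesses are not GP.

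Dombry, Padoan and Rizzelli (2025) give the main answer to this question so far. For an extreme value index above $-1/2$ they prove a Bernstein--von Mises theorem under second order regular variation. They obtain nominal coverage if $m^{1/2}A(N/m)\to0$, where $m$ of the $N$ observations exceed the threshold and $A$ is the second order rate function. The corresponding frequentist theory also limits the growth of the return period (de Haan and Ferreira, 2006, chapter 4). The bias condition is severe. For normal or Weibull data it allows only $m=o(\log^2N)$ excesses, whereas in practice a fixed percentage of the data is commonly used. One can instead widen an interval by a bound on the bias (Sasaki and Wang, 2022), or replace the GP fit by a worst case analysis under a shape constraint (Lam and Mottet, 2017). Neither approach says what the standard analysis achieves.

In this paper we show that the standard analysis errs in a known direction whenever the penultimate shape of Smith (1987) is monotone. The main tool is an exact comparison between the observed sample and a GP sample that has the same maximum and the same posterior normalizing constant. This is the constant whose finiteness Northrop and Attalides (2016) established. Suppose that the uniform prior is truncated to $\xi\geq-1$, and that the shape is non-increasing with values in a compact subset of $(-1/2,\infty)$. We deduce that the unadjusted upper credible limits form an asymptotically valid confidence band for all return levels beyond the data. The bias may be arbitrarily large relative to the posterior spread, and there is no upper limit on the return period.

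The closest earlier idea is that of Barlow and Proschan (1966), who showed that certain tolerance limits derived for the exponential distribution remain conservative when the hazard is monotone. There only a scale is estimated. Here the shape is estimated too, and the comparison distribution has to depend on the sample. Stochastic monotonicity within the GP family has been used by Arendarczyk, Kozubowski and Panorska (2023) for inference about $\xi$, and Boucheron and Thomas (2015) use a representation by exponential variables to obtain finite sample bounds for the Hill estimator. Our sign change arguments are in the tradition of Karlin (1968).

Section 2 defines the prior and the classes of tails. Section 3 contains the finite sample comparison and section 4 its consequences for coverage. Section 5 discusses implications and limitations. All proofs are in the appendix.

\section{The prior and two classes of tails}

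{\it The prior.} Let $\bm z=(z_1,\ldots,z_m)$, $m\geq3$, be the ordered excesses. Except in theorem \ref{th:pot} we use
\begin{equation}
\pi(\sigma,\xi)=1/\sigma,\qquad \sigma>0,\ \xi\geq-1. \label{prior}
\end{equation}
The truncation retains exactly those GP densities $f_\theta$ that are non-increasing. The posterior distribution is denoted by $\Pi(\cdot\mid\bm z)$ and its normalizing constant by
\begin{equation}
C_m(\bm z)=\int_{-1}^\infty\!\int_0^\infty \sigma^{-1}\prod_{i=1}^m f_\theta(z_i)\dd\sigma\dd\xi .
\end{equation}

{\it Return levels.} Let $F$ be the true distribution of an excess and $\bar F=1-F$. We write $Q(t)=F^{-1}(1-\e^{-t})$ for the level exceeded with probability $\e^{-t}$. Under the GP model this level is
\[
Q_\theta(t)=\sigma q_\xi(t),\qquad\mbox{where}\quad q_\xi(t)=\int_0^t\e^{\xi s}\dd s .
\]
Let $t_i=-\log\bar F(z_i)$, so that $z_i=Q(t_i)$. For a random sample, $t_1<\cdots<t_m$ are ordered standard exponential variables. The return levels at or beyond the largest observation are those with $t\geq t_m$.

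For $0<c<1$ let $U_c(t)$ be the posterior $c$-quantile of $Q_\theta(t)$. The posterior probability of understating the return level is
\[
T(t)=\Pi\{Q_\theta(t)<Q(t)\mid\bm z\}.
\]
The posterior distribution of $Q_\theta(t)$ is continuous and its support is an interval. Hence $Q(t)-U_c(t)$ has the same sign as $T(t)-c$.

{\it Monotone shape.} We consider distributions for which
\begin{equation}
Q(t)=\sigma_0\int_0^t\exp\left\{\int_0^s\eta(w)\dd w\right\}\dd s, \label{Q}
\end{equation}
where $\sigma_0>0$ and $\eta:[0,\infty)\to\mathbb R$ is monotone. If $r=\bar F/F'$ is the reciprocal hazard then $\eta(t)=r'\{Q(t)\}$ almost everywhere, so $\eta$ is the penultimate shape. It is constant for a GP distribution. Let $\cD$ be the class in which $\eta$ is non-increasing ($r$ is concave) and $\cI$ the class in which it is non-decreasing ($r$ is convex). We write $\cD[a,b]$ and $\cI[a,b]$ when, in addition, $a\leq\eta\leq b$.

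For example, if $P(X>x)=\exp(-x^\beta)$ then the excesses of any $u>0$ have
\begin{equation}
\eta(t)=(1/\beta-1)/(u^\beta+t). \label{weib}
\end{equation}
They belong to $\cD$ if $\beta\leq1$ and to $\cI$ if $\beta\geq1$. The Burr survivor function $(1+x^\beta)^{-k}$ has $r'(x)=\{1+(1-\beta)x^{-\beta}\}/(\beta k)$ and is classified in the same way. Normal excesses belong to $\cI$, and lognormal excesses of a sufficiently high threshold belong to $\cD$.

\section{Finite samples}

\subsection{The matched GP sample}

We use $\gamma$ for the shape of a comparison distribution, keeping $\xi$ for the variable in the posterior. The GP sample with shape $\gamma$, unit scale and the same exceedance probabilities as $\bm z$ is
\[
\bm y^\gamma=(q_\gamma(t_1),\ldots,q_\gamma(t_m)).
\]
Its version of $T(t)$ is
\[
T_\gamma(t)=\Pi\{Q_\theta(t)<q_\gamma(t)\mid\bm y^\gamma\}.
\]
The joint distribution of the variables $T_\gamma(t)$ and $t_m$ does not involve $F$. We call $\bm z^*=\sigma^*\bm y^{\gamma^*}$ the {\it matched sample} if $(\sigma^*,\gamma^*)$ solves
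\begin{equation}
z^*_m=z_m,\qquad C_m(\bm z^*)=C_m(\bm z). \label{match}
\end{equation}
The matched sample depends on $F$. It is a device for studying the posterior and is never computed.

\subsection{Results}

The first result concerns two arbitrary data sets.

\begin{thm}\label{th:cross}
Let $\bm z$ and $\bm y$ be ordered positive samples of size $m\geq3$ with $z_m=y_m$ and $C_m(\bm z)=C_m(\bm y)$. Suppose that, for some $k\leq m$, $z_i\leq y_i$ for $i<k$ and $z_i\geq y_i$ for $i\geq k$. Then, under the prior (\ref{prior}),
\[
\Pi\{Q_\theta(t)<x\mid\bm z\}\leq\Pi\{Q_\theta(t)<x\mid\bm y\}\qquad\mbox{for all }x\geq z_m\mbox{ and }t>0 .
\]
\end{thm}

Equivalently, at every level $x$ beyond the data the exceedance probability $\bar F_\theta(x)$ is stochastically larger given $\bm z$ than given $\bm y$.

\begin{thm}\label{th:match}
Let $F\in\cD$, $m\geq3$ and $0<t_1<\cdots<t_m$, and use the prior (\ref{prior}). Then (\ref{match}) has a unique solution, $\gamma^*$ lies between $\eta(0)$ and $\eta(t_m)$, and
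\begin{itemize}
\item[(i)] $Q(t)\leq\sigma^*q_{\gamma^*}(t)$ for all $t\geq t_m$;
\item[(ii)] $\Pi\{Q_\theta(t)<x\mid\bm z\}\leq\Pi\{Q_\theta(t)<x\mid\bm z^*\}$ for all $x\geq z_m$ and $t>0$;
\item[(iii)] $T(t)\leq T_{\gamma^*}(t)$ for all $t\geq t_m$.
\end{itemize}
For $F\in\cI$ the same holds with the three inequalities reversed.
\end{thm}

Thus, for $F\in\cD$, passing to the matched sample raises the true tail and lowers the posterior tail. Any understatement of risk in the actual analysis is also present in the analysis of the matched sample. There is no restriction on the range of $\eta$, which may include the non-regular values below $-1/2$.

Taking the worst case over $\gamma^*$ gives a finite sample confidence band.

\begin{cor}
{\bf to theorem \ref{th:match}.} Let $a\leq b$ be real, $m\geq3$ and $0<\alpha<1$. Let $c$ be the $(1-\alpha)$-quantile of $\sup\{T_\gamma(t):a\leq\gamma\leq b,\ t\geq t_m\}$. Then $0<c<1$ and, for a random sample from any $F\in\cD[a,b]$,
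\[
P_F\{Q(t)>U_c(t)\mbox{ for some }t\geq t_m\}\leq\alpha .
\]
\end{cor}

The level $c$ depends only on $m,a,b$ and $\alpha$. We show next that, in large samples with $a>-1/2$, it can be replaced by $1-\alpha$.

\section{Large samples}

\subsection{Two sampling schemes}

In the first scheme we observe $m$ independent excesses from $F$ and let $m\to\infty$. Our bounds are uniform in $F$, so $F$ may be fixed, as it is for a fixed threshold, or may change with $m$.

In the second scheme we observe independent and identically distributed variables $X_1,\ldots,X_N$, and the threshold $u=u_N$ increases with $N$. The GP model is combined with a binomial model for the number of excesses, with a fixed beta prior on the probability $\zeta$ of exceeding $u$, independent of $\theta$. The level exceeded by $X$ with probability $p$ is then modelled as $u+Q_\theta\{\log(\zeta/p)\}$, where we set $Q_\theta(t)=0$ for $t\leq0$.

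\subsection{Results}

\begin{thm}\label{th:cover}
Let $-1/2<a\leq b<\infty$ and $0<\alpha<1$. In the first scheme, under the prior (\ref{prior}),
\begin{align}
\lim_{m\to\infty}\ \sup_{F\in\cD[a,b]}P_F\{Q(t)>U_{1-\alpha}(t)\mbox{ for some }t\geq t_m\}&=\alpha,\label{up}\\
\lim_{m\to\infty}\ \sup_{F\in\cI[a,b]}P_F\{Q(t)<U_{\alpha}(t)\mbox{ for some }t\geq t_m\}&=\alpha.\label{low}
\end{align}
For each GP distribution with shape in $[a,b]$ both probabilities tend to $\alpha$.
\end{thm}

The interval $[a,b]$ need not be short and is not used by the procedure. Asymptotically, GP distributions are least favourable in each class, and no adjustment is needed either for misspecification or for considering all return periods at once.

There is a corresponding guarantee for the posterior predictive exceedance probability $\hat p(x)=\E\{\bar F_\theta(x)\mid\bm z\}$.

\begin{cor}
{\bf to theorem \ref{th:cover}.} Under the same conditions, for every $K>1$,
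\[
\limsup_{m\to\infty}\ \sup_{F\in\cD[a,b]}P_F\{\bar F(x)>K\hat p(x)\mbox{ for some }x\geq z_m\}\leq1/K .
\]
\end{cor}

When the threshold rises, however slowly, other priors may be used.

\begin{thm}\label{th:pot}
In the second scheme, suppose that the reciprocal hazard of $X$ is concave above some level and that its right derivative tends to $\gamma_0\in(-1/2,\infty)$ at the upper end point. Let $u_N$ be any non-random sequence tending to that end point with $NP(X>u_N)\to\infty$. Use the prior $\pi_0(\xi)/\sigma$ on $\sigma>0$, $\xi\geq-1$, where $\pi_0$ is bounded, and is continuous and positive at $\gamma_0$. Then the probability that some true return level at or above $\max_iX_i$ exceeds its posterior $(1-\alpha)$-quantile is at most $\alpha+o(1)$.

If the reciprocal hazard is convex instead, the same bound holds for the probability that some such level is below its posterior $\alpha$-quantile.
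\end{thm}

The choice $\pi_0(\xi)=\e^{-(1+\xi)}$ gives the truncated MDI prior. No second order regular variation is assumed, and nothing links the number of excesses to the size of the bias.

\section{Discussion}

We have shown that, when the penultimate shape is monotone, its direction determines which credible limit can be relied upon. If the shape decreases, as for heavy Weibull tails and far lognormal tails, the upper limits used in design are asymptotically safe under the conditions of section 4. If it increases, as for normal tails, the results are a warning. Applying (\ref{low}) with $1-\alpha$ in place of $\alpha$ shows that upper limits beyond the data then have at most their nominal asymptotic coverage. The direction is an assumption about the whole tail, and the data cannot confirm it beyond their own range.

The one-sided form of theorem \ref{th:cover} cannot be improved to a two-sided one. Take (\ref{weib}) with $\beta<1$ and fixed $u$. By theorem \ref{th:match}, $\gamma^*\geq\eta(t_m)$, which is of order $1/\log m$. By the lemma in section 6.4, $\Pi(\xi\leq0\mid\bm z^*)\to0$ in probability. Since $Q(t)$ grows polynomially, theorem \ref{th:match}(ii) gives $\limsup_{t\to\infty}T(t)\leq\Pi(\xi\leq0\mid\bm z^*)$. The band of lower limits therefore fails with probability tending to one, while the band of upper limits remains valid. Our results thus complement those of Dombry, Padoan and Rizzelli (2025), which are two-sided and need no monotonicity, but require a negligible bias.

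Several questions remain. The proof of theorem \ref{th:cross} uses both the form of the prior (\ref{prior}) and its truncation at $\xi=-1$, and we do not know whether the finite sample comparison holds for the MDI or Jeffreys priors. For shapes at or below $-1/2$ we have proved validity only at the adjusted level in the corollary to theorem \ref{th:match}. We have not treated thresholds selected by inspecting the excesses, dependent data, or the generalized extreme value model for block maxima.

\section{Appendix}

\subsection{Preliminaries}

{\it The normalizing constant.} A change of scale gives $C_m(c\bm z)=c^{-m}C_m(\bm z)$ and shows that the posterior is scale equivariant. Each $f_\theta$ with $\xi\geq-1$ is non-increasing, so $C_m$ is non-increasing in each coordinate. Therefore $C_m$ is finite throughout $(0,\infty)^m$ if it is finite at one point. Theorem 3 of Northrop and Attalides (2016) shows that $C_3$ is finite at distinct positive excesses, even without the truncation. Integrating $C_m$ over its last $m-3$ arguments gives $C_3$, so $C_m$ is finite for all $m\geq3$.

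The contribution from $\xi>0$ makes $C_m$ strictly decreasing in each coordinate. Monotonicity and scaling also give
\begin{equation}
|\log C_m(\bm z)-\log C_m(\bm y)|\leq m\max_i|\log(z_i/y_i)|. \label{lip}
\end{equation}

{\it A reparameterization.} Let $\nu=1/\sigma$ and $\tau=\xi/\sigma$. The latter is familiar from maximum likelihood computation (Grimshaw, 1993). Up to a null set the prior (\ref{prior}) becomes $\nu^{-2}\dd\nu\dd\tau$ on $\nu>0$, $\nu+\tau>0$. Define
\[
h(x,\tau)=\int_0^x\frac{{\rm d}s}{1+\tau s}\quad\mbox{if }1+\tau x>0,\qquad h(x,\tau)=\infty\quad\mbox{otherwise}.
\]
Then $\bar F_\theta(x)=\exp\{-\nu h(x,\tau)\}$ and the likelihood is
\begin{equation}
L(\theta;\bm z)=\nu^m\exp\{-(\nu+\tau)A_{\bm z}(\tau)\},\qquad A_{\bm z}(\tau)=\sum_{i=1}^m h(z_i,\tau). \label{lik}
\end{equation}

{\it The function $q_\gamma$.} The derivative $\mu(\gamma,t)=\partial\log q_\gamma(t)/\partial\gamma$ is the mean of the density proportional to $\e^{\gamma s}$ on $(0,t)$. It is strictly increasing in $\gamma$ and in $t$. Write $\gamma_+=\max(\gamma,0)$ and $\gamma_-=\max(-\gamma,0)$. As $t\uparrow\infty$,
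\begin{equation}
1/\mu(\gamma,t)\downarrow\gamma_-,\qquad q'_\gamma(t)/q_\gamma(t)=1/q_{-\gamma}(t)\downarrow\gamma_+ . \label{dini}
\end{equation}
By Dini's theorem both limits are uniform for $\gamma$ in compact sets.

\subsection{Proof of theorem \ref{th:cross}}

Both posteriors are supported on $\tau>-1/z_m$, and we consider only such $\tau$. Fix $x\geq z_m$ and $t>0$, and let
\[
B=\{Q_\theta(t)<x\}=\{\nu h(x,\tau)>t\}.
\]

\noindent{\bf The likelihoods cross once.}
Let $n(s)=\#\{i:z_i>s\}-\#\{i:y_i>s\}$. By hypothesis $n(s)\leq0$ for $s<y_k$ and $n(s)\geq0$ for $s\geq y_k$. We have
\[
(1+\tau y_k)\{A_{\bm z}(\tau)-A_{\bm y}(\tau)\}=\int_0^{z_m}n(s)\,\frac{1+\tau y_k}{1+\tau s}\dd s .
\]
The derivative of the integrand in $\tau$ is $n(s)(y_k-s)/(1+\tau s)^2\leq0$, so this expression is continuous and non-increasing in $\tau$. It has a zero $\tau_0$. Otherwise, by (\ref{lik}), one likelihood would exceed the other everywhere, contradicting $C_m(\bm z)=C_m(\bm y)$. Thus
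\begin{equation}
A_{\bm z}(\tau)\geq A_{\bm y}(\tau)\mbox{ for }\tau\leq\tau_0,\qquad A_{\bm z}(\tau)\leq A_{\bm y}(\tau)\mbox{ for }\tau\geq\tau_0 . \label{sign}
\end{equation}
Let $A_0$ be the common value at $\tau_0$.

\medskip
\noindent{\bf Integration over $\nu$.}
By (\ref{lik}),
\begin{equation}
\nu^{-2}\{L(\theta;\bm y)-L(\theta;\bm z)\}=\int_{A_{\bm y}(\tau)}^{A_{\bm z}(\tau)}\nu^{m-2}(\nu+\tau)\e^{-(\nu+\tau)A}\dd A, \label{diff}
\end{equation}
where the integral is oriented. For $A>0$, let $M(\tau,A)>0$ be the integral of the last integrand over $\nu>\max(0,-\tau)$. Let $\beta(\tau,A)$ be the proportion of this integral that comes from $B$. The substitution $g=\nu A$ gives
\begin{equation}
\beta(\tau,A)=P\left\{G_{\tau A}>\frac{tA}{h(x,\tau)}\right\}, \label{beta}
\end{equation}
where $G_S$ has density proportional to $g^{m-2}(g+S)_+\e^{-g}$ on $g>0$, and $A/\infty=0$.

If $S<S'$ then $(g+S)_+/(g+S')$ is non-decreasing on $g>\max(0,-S')$. So $G_S$ decreases stochastically with $S$. Hence (\ref{beta}) is a non-increasing function of each of the two quantities $\tau A$ and $A/h(x,\tau)$.

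\medskip
\noindent{\bf Both quantities increase with $\tau$.}
Let $0<w\leq z_m$. Clearly $\tau h(w,\tau)=\log(1+\tau w)$ increases with $\tau$. The ratio $h(w,\tau)/h(x,\tau)$ is zero for $\tau\leq-1/x$. For $\tau>-1/x$ it is the distribution function at $w$ of the density proportional to $(1+\tau s)^{-1}$ on $(0,x)$. If $\tau<\tau'$ then $(1+\tau s)/(1+\tau's)$ decreases in $s$, so this distribution function is non-decreasing in $\tau$.

Now sum over either sample. For $\tau\geq\tau_0$, both $A=A_{\bm z}(\tau)$ and $A=A_{\bm y}(\tau)$ satisfy
\[
\tau A\geq\tau_0A_0,\qquad A/h(x,\tau)\geq A_0/h(x,\tau_0).
\]
Therefore so does every $A$ between them, and for such $A$ we have $\beta(\tau,A)\leq\beta_0$, where $\beta_0=\beta(\tau_0,A_0)$. For $\tau\leq\tau_0$ these inequalities are all reversed. Together with (\ref{sign}) and (\ref{diff}), this gives
\[
\iint(1_B-\beta_0)\{L(\theta;\bm y)-L(\theta;\bm z)\}\frac{{\rm d}\nu\dd\tau}{\nu^2}
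=\int\!\int_{A_{\bm y}(\tau)}^{A_{\bm z}(\tau)}M(\tau,A)\{\beta(\tau,A)-\beta_0\}\dd A\dd\tau\geq0 .
\]
The normalizing constants are equal, so the term in $\beta_0$ on the left vanishes. The left side is therefore $C_m(\bm z)\{\Pi(B\mid\bm y)-\Pi(B\mid\bm z)\}$.
\qed

\subsection{Proof of theorem \ref{th:match} and its corollary}

For real $\gamma$ let $R=Q/q_\gamma$ and $\rho=Q'/q'_\gamma$. By (\ref{Q}), $\rho'=(\eta-\gamma)\rho$ almost everywhere. Hence
\begin{equation}
R'(t)=\frac{q_\gamma'(t)}{q_\gamma(t)^2}D(t),\qquad D(t)=q_\gamma(t)\rho(t)-Q(t)=\int_0^tq_\gamma(s)\rho(s)\{\eta(s)-\gamma\}\dd s. \label{R}
\end{equation}

\noindent{\bf Existence and uniqueness.}
The multiple of $\bm y^\gamma$ with maximum $z_m$ is $\bm z^\gamma=z_m\bm y^\gamma/q_\gamma(t_m)$, and $z_i/z_i^\gamma=R(t_i)/R(t_m)$. For $i<m$,
\[
\partial\log z_i^\gamma/\partial\gamma=\mu(\gamma,t_i)-\mu(\gamma,t_m)<0 .
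\]
So $C_m(\bm z^\gamma)$ is strictly increasing in $\gamma$, and it is continuous by (\ref{lip}). If $\gamma$ is the minimum of $\eta$ on $[0,t_m]$ then $R$ is non-decreasing there, so $\bm z\leq\bm z^\gamma$ coordinatewise and $C_m(\bm z^\gamma)\leq C_m(\bm z)$. If $\gamma$ is the maximum then the reverse holds. This gives a unique $\gamma^*$, in the stated range.

\medskip
\noindent{\bf Proof of (i).}
Let $F\in\cD$ and $\gamma=\gamma^*$. The function $D$ starts at zero and is first non-decreasing and then non-increasing. So there is $t^\circ\in[0,\infty]$ such that $D\geq0$ up to $t^\circ$ and $D<0$ afterwards. Thus $R$ is non-decreasing up to $t^\circ$ and decreasing afterwards.

If $t^\circ<t_m$ then $R(t)\leq R(t_m)=\sigma^*$ for $t\geq t_m$, as required. If $t^\circ\geq t_m$ then $\bm z\leq\bm z^*$, and (\ref{match}) forces $\bm z=\bm z^*$. In that case $R$ is constant on $[t_1,t_m]$, so $D=0$ there and $\eta=\gamma^*$ almost everywhere there. Hence $\eta\leq\gamma^*$ and $D\leq0$ beyond $t_m$, and (i) follows again.

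\medskip
\noindent{\bf Proof of (ii) and (iii).}
By the shape of $R$, the set $\{t\in(0,t_m]:R(t)\geq R(t_m)\}$ is an interval ending at $t_m$. So there is $k\leq m$ with $z_i<z_i^*$ for $i<k$ and $z_i\geq z_i^*$ for $i\geq k$. Theorem \ref{th:cross} gives (ii). For $t\geq t_m$, apply (ii) with $x=Q(t)$, then (i), then scale equivariance:
\[
T(t)\leq\Pi\{Q_\theta(t)<Q(t)\mid\bm z^*\}\leq\Pi\{Q_\theta(t)<\sigma^*q_{\gamma^*}(t)\mid\bm z^*\}=T_{\gamma^*}(t).
\]
For $F\in\cI$, apply the same reasoning to $-D$ and interchange the two samples in theorem \ref{th:cross}.

\medskip
\noindent{\bf Proof of the corollary.}
Let $\bar T$ be the supremum in the statement. It is positive, because every open set of parameters with $\xi>0$ has positive posterior probability. If $\sigma>1$ and $\xi>b$ then $Q_\theta(t)>q_\gamma(t)$ for all $t>0$ and $\gamma\leq b$. Since $\bm y^a\leq\bm y^\gamma\leq\bm y^b$,
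\[
1-\bar T\geq C_m(\bm y^a)^{-1}\int_{\{\sigma>1,\ \xi>b\}}L(\theta;\bm y^b)\,\pi({\rm d}\theta)>0 .
\]
Hence $0<c<1$. By (iii), the probability in the corollary is at most $P(\bar T>c)\leq\alpha$.
\qed

\subsection{GP samples built from common exponential variables}

Since $\gamma^*$ is random, we need a normal approximation that holds for all the samples $\bm y^\gamma$ at once. Let $E_1,\ldots,E_m$ be independent standard exponential variables with order statistics $t_1<\cdots<t_m$. For use in theorem \ref{th:pot} we include a shift $\delta$, and write
\[
T_\gamma(t,\delta)=\Pi\{Q_\theta(t+\delta)<q_\gamma(t)\mid\bm y^\gamma\}.
\]
Let $r_m=m^{-1/2}\log m$ and let $\Phi$ be the standard normal distribution function. Distances between parameters are Euclidean in $(\nu,\tau)$. In these coordinates $\theta_\gamma=(1,\gamma)$ is the parameter that generates $\bm y^\gamma$.

\begin{lem}
Let $-1/2<a\leq b<\infty$. There are functions $w_\gamma$, with $w_\gamma(E_1)$ of mean zero and variance one, such that the processes $W_m(\gamma)=m^{-1/2}\sum_iw_\gamma(E_i)$ are tight in $C[a,b]$. Moreover, for each $K>0$, the supremum over $\gamma\in[a,b]$ of each of the following tends to zero in probability:
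\begin{itemize}
\item[(a)] $\Pi(|\theta-\theta_\gamma|>2r_m\mid\bm y^\gamma)$;
\item[(b)] $|m^{-1}\log C_m(\bm y^\gamma)+1+\gamma|$;
\item[(c)] $\sup\{|T_\gamma(t,\delta)-\Phi(W_m(\gamma))|:t\geq t_m,\ |\delta|\leq Km^{-1/2}\}$.
\end{itemize}
\end{lem}

The proof follows the usual pattern of a local expansion and a testing bound (van der Vaart, 1998, chapter 10). All remainders are uniform in $\gamma\in[a,b]$. We have $L(\theta_\gamma;\bm y^\gamma)=\exp\{-(1+\gamma)\sum_iE_i\}$. Let $\Lambda_\gamma(\theta)=L(\theta;\bm y^\gamma)/L(\theta_\gamma;\bm y^\gamma)$.

\medskip
\noindent{\bf The local expansion.}
Write $(\nu,\tau)=(1+v_1,\gamma+v_2)$ with $|v|\leq2r_m$. Since $1+\tau q_\gamma(s)=\e^{\gamma s}\{1+v_2q_{-\gamma}(s)\}$,
\[
A_{\bm y^\gamma}(\tau)=\sum_{i=1}^m\int_0^{E_i}\frac{{\rm d}s}{1+v_2q_{-\gamma}(s)} .
\]
Let $\kappa=\max(-a,0)<1/2$. Then $q_{-\gamma}(s)\leq s\e^{\kappa s}$, and $t_m=\log m+O_P(1)$ gives $r_mq_{-\gamma}(t_m)=o_P(1)$. Therefore
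\[
A_{\bm y^\gamma}(\tau)=S_0-v_2S_1+v_2^2S_2\{1+o_P(1)\},\qquad S_j=\sum_{i=1}^m\int_0^{E_i}q_{-\gamma}(s)^j\dd s .
\]
The mean of $S_j/m$ is the $j$th moment of the GP distribution with unit scale and shape $-\gamma$. For $j=0,1,2$ these moments are $1$, $1/(1+\gamma)$ and $2/\{(1+\gamma)(1+2\gamma)\}$. The law of large numbers holds uniformly, because $S_j$ is monotone in $\gamma$ and the limits are continuous. Substituting in (\ref{lik}), with $\omega=m^{1/2}v$, gives
\begin{equation}
\log\Lambda_\gamma(\theta)=\omega^{\rm T}\Delta_m(\gamma)-\tfrac12\omega^{\rm T}I_\gamma\omega+o_P(1)|\omega|^2, \label{lan}
\end{equation}
where
\[
\Delta_m(\gamma)=m^{-1/2}\begin{pmatrix}m-S_0\\(1+\gamma)S_1-S_0\end{pmatrix},\qquad
I_\gamma=\begin{pmatrix}1&-\frac1{1+\gamma}\\-\frac1{1+\gamma}&\frac2{(1+\gamma)(1+2\gamma)}\end{pmatrix}.
\]
Here $\Delta_m(\gamma)$ is the normalized score. It has mean zero, and its covariance matrix is the Fisher information $I_\gamma$, which is continuous and positive definite on $[a,b]$.

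The derivative in $\gamma$ of the score for one observation is bounded by a multiple of $(1+E_1)^3\e^{\kappa E_1}$, which is square integrable. So $\E|\Delta_m(\gamma)-\Delta_m(\gamma')|^2$ is at most a constant times $|\gamma-\gamma'|^2$. By Kolmogorov's criterion $\Delta_m$ is tight in $C[a,b]$. Dominated convergence in (\ref{lan}) now gives
\begin{equation}
\int_{\mathbb R^2}\left|\nu^{-2}\Lambda_\gamma(\theta)1_{\{|v|\leq2r_m\}}-\exp\{\omega^{\rm T}\Delta_m(\gamma)-\tfrac12\omega^{\rm T}I_\gamma\omega\}\right|\dd\omega=o_P(1). \label{local}
\end{equation}
In particular the integral of $\Lambda_\gamma$ against the prior over $|v|\leq2r_m$ is $m^{-1}\e^{O_P(1)}$.

\medskip
\noindent{\bf Distant parameters.}
Let $J_\gamma(r)=\int_{|\theta-\theta_\gamma|>r}\Lambda_\gamma(\theta)\,\pi({\rm d}\theta)$. A GP parameter is a smooth function of the median $x_1$ and upper quartile $x_2$, namely $\xi=\log_2(x_2/x_1-1)$ and $\sigma=x_1/q_\xi(\log2)$. If $\|F_\theta-F_{\theta_\gamma}\|_\infty$ is small, these two quantiles differ from those of $F_{\theta_\gamma}$ by at most a constant multiple of it. So there are $c_0,r_0>0$, depending only on $a$ and $b$, such that
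\[
|\theta-\theta_\gamma|>r\quad\mbox{implies}\quad\|F_\theta-F_{\theta_\gamma}\|_\infty\geq3c_0r,\qquad 0<r\leq r_0 .
\]
We may assume that $c_0r_0\leq1/20$.

Let $r_m\leq r\leq r_0$, and let $B_\gamma$ be the set of samples whose empirical distribution function is within $c_0r$ of $F_{\theta_\gamma}$. The event $\Omega(r)=\{\bm y^\gamma\in B_\gamma\}$ does not depend on $\gamma$, and its probability tends to one.

The interval $H=[q_a(1),q_b(2)]$ has probability at least $\e^{-1}-\e^{-2}>1/5$ under every $\theta_\gamma$. For large $m$, a sample in $B_\gamma$ therefore has at least three points in $H$. Deleting three points changes the empirical distribution function by at most $3/m$, which leaves it at least $c_0r$ from $F_\theta$ whenever $|\theta-\theta_\gamma|>r$. The inequality of Massart (1990) bounds the probability of a deviation $\epsilon$ in a sample of size $n$ by $2\e^{-2n\epsilon^2}$. Hence, for such $\theta$,
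\[
P_\theta(B_\gamma)\leq2m^3P_\theta(H)^3\exp(-c_0^2mr^2).
\]
Also $\int P_\theta(H)^3\pi({\rm d}\theta)=\int_{H^3}C_3(\bm z)\dd\bm z$ is finite, by (\ref{lip}). A change of measure now gives, for a constant $K_0$,
\begin{equation}
\E\{J_\gamma(r)1_{\Omega(r)}\}\leq\int_{|\theta-\theta_\gamma|>r}P_\theta(B_\gamma)\,\pi({\rm d}\theta)\leq K_0m^3\exp(-c_0^2mr^2). \label{far}
\end{equation}

Take the grid $\gamma_j=a+j/m$ in $[a,b]$. If $\gamma_j\leq\gamma\leq\gamma_j+1/m$ then $\bm y^\gamma\geq\bm y^{\gamma_j}$. The likelihood is non-increasing in the data, so $\Lambda_\gamma\leq\e^{S_0/m}\Lambda_{\gamma_j}$. By (\ref{far}),
\[
\sup_\gamma J_\gamma(2r_m)\leq\e^{S_0/m}\sum_jJ_{\gamma_j}(r_m)=o_P(m^{-1}).
\]
With (\ref{local}) this proves (a) and (b). It also shows that the posterior distribution of $\omega$ is within $o_P(1)$ of $N(I_\gamma^{-1}\Delta_m(\gamma),I_\gamma^{-1})$ in total variation.

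\medskip
\noindent{\bf Return levels.}
By the mean value theorem, $\sigma q_\xi(t+\delta)<q_\gamma(t)$ is equivalent to
\[
\xi-\gamma<\frac{\log(1+v_1)-\delta/q_{-\xi}(t')}{\mu(\gamma',t)},
\]
for some $\gamma'$ between $\gamma$ and $\xi$ and some $t'$ between $t$ and $t+\delta$. Also $\xi-\gamma=(v_2-\gamma v_1)/(1+v_1)$. Multiply by $m^{1/2}$, and use (\ref{dini}) with the identities $\gamma+\gamma_-=\gamma_+$ and $\gamma_+\gamma_-=0$. For bounded $\omega$ the inequality becomes
\[
\gamma_+\omega_1-\omega_2>o_P(1),
\]
uniformly in $t\geq t_m$ and $|\delta|\leq Km^{-1/2}$. The normal approximation now gives (c), with $d_\gamma=(\gamma_+,-1)^{\rm T}$ and
\[
W_m(\gamma)=d_\gamma^{\rm T}I_\gamma^{-1}\Delta_m(\gamma)\big/(d_\gamma^{\rm T}I_\gamma^{-1}d_\gamma)^{1/2}.
\]
This process has the stated form, and it is tight because $\Delta_m$ is.
\qed

\subsection{Proof of theorem \ref{th:cover} and its corollary}

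Let $F_m$ be any sequence in $\cD[a,b]\cup\cI[a,b]$, and regard $\gamma^*$ as a function of $\bm E=(E_1,\ldots,E_m)$. We prove that
\begin{equation}
W_m(\gamma^*)\to N(0,1)\quad\mbox{in distribution}. \label{key}
\end{equation}
The method is to show that $\gamma^*$ is asymptotically independent of $W_m$. This avoids any expansion of the misspecified likelihood.

\medskip
\noindent{\bf Stability of $\gamma^*$.}
Let $V_m=m^{-1}\log C_m(\bm z/z_m)$. By (\ref{match}), scaling and part (b) of the lemma,
\begin{equation}
V_m=\log q_{\gamma^*}(t_m)-1-\gamma^*+o_P(1). \label{V}
\end{equation}
The derivative of $\log q_\gamma(t_m)-1-\gamma$ on $[a,b]$ is at least $\mu(a,t_m)-1$. Since $a>-1/2$, (\ref{dini}) shows that this exceeds one with probability tending to one.

Let $\phi$ be smooth with compact support in $(0,\infty)$. For large $m$, the map $\psi(t)=t+m^{-1/2}\phi(t)$ is an increasing bijection of $(0,\infty)$. Put $\tilde E_i=\psi^{-1}(E_i)$. The density of the law of $\tilde{\bm E}$ with respect to that of $\bm E$ is
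\[
\ell_m=\prod_{i=1}^m\{1+m^{-1/2}\phi'(E_i)\}\exp\{-m^{-1/2}\phi(E_i)\}.
\]
For a function $w$ write $Z_m(w)=m^{-1/2}\sum_iw(E_i)$. Integration by parts shows that $(\phi'-\phi)(E_1)$ has mean zero and variance $s_\phi^2=\E\{\phi'(E_1)^2\}$. A Taylor expansion gives
\begin{equation}
\log\ell_m=Z_m(\phi'-\phi)-s_\phi^2/2+o_P(1). \label{ell}
\end{equation}
Thus $\ell_m$ is non-negative, has mean one, and converges in distribution to a variable with mean one. It is therefore uniformly integrable, and so (\ref{V}) also holds when $\bm E$ is replaced by $\tilde{\bm E}$.

By (\ref{Q}), $Q'(t)/Q(t)\leq1/q_{-b}(t)$, which is bounded away from $t=0$. Replacing $\bm E$ by $\tilde{\bm E}$ therefore changes every $\log z_i$ by $O(m^{-1/2})$. By (\ref{lip}) it changes $V_m$ by $O(m^{-1/2})$. With probability tending to one it leaves $t_m$ unchanged. Comparing the two versions of (\ref{V}) gives $\gamma^*(\tilde{\bm E})-\gamma^*(\bm E)=o_P(1)$. Hence, for every continuous $g$ on $[a,b]$,
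\begin{equation}
\E\{g(\gamma^*)\ell_m\}-\E\{g(\gamma^*)\}\to0 . \label{stable}
\end{equation}

\noindent{\bf Asymptotic independence.}
By tightness, every subsequence has a further subsequence along which $(\gamma^*,W_m)$ converges in distribution, to $(\Gamma,W)$ say. We work along this subsequence. Let $(\Gamma,Z)$ be any limit point in distribution of $(\gamma^*,Z_m(\phi'-\phi))$. Applying (\ref{ell}) and (\ref{stable}) to $\lambda\phi$ gives
\[
\E\{g(\Gamma)\e^{\lambda Z}\}=\E\{g(\Gamma)\}\,\e^{\lambda^2s_\phi^2/2},\qquad\lambda\in\mathbb R .
\]
By uniqueness of moment generating functions, $Z$ is independent of $\Gamma$.

Every smooth $w$ with compact support in $(0,\infty)$ and $\E\{w(E_1)\}=0$ has the form $\phi'-\phi$, with $\phi(t)=\e^t\int_0^tw(s)\e^{-s}\dd s$. Such functions are dense among the square integrable functions of mean zero, and for these $\E\{Z_m(w)^2\}=\E\{w(E_1)^2\}$. So $Z_m(w)$ is asymptotically independent of $\gamma^*$ for every square integrable $w$ of mean zero.

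Taking $w$ to be a finite linear combination of the $w_\gamma$ shows that $W$ is independent of $\Gamma$. Each $W(\gamma)$ is standard normal, so $W(\Gamma)$ is standard normal. Evaluation is continuous on $[a,b]\times C[a,b]$, and (\ref{key}) follows.

\medskip
\noindent{\bf Coverage.}
If $F_m\in\cD[a,b]$, theorem \ref{th:match}(iii) and part (c) of the lemma give
\[
\sup_{t\geq t_m}T(t)\leq\Phi\{W_m(\gamma^*)\}+o_P(1).
\]
By (\ref{key}) the right side converges in distribution to a uniform variable on $(0,1)$. The sequence $F_m$ was arbitrary, so the upper limit of the supremum in (\ref{up}) is at most $\alpha$. If $F_m\in\cI[a,b]$ then, in the same way, $\inf_{t\geq t_m}T(t)\geq\Phi\{W_m(\gamma^*)\}-o_P(1)$, which gives the upper bound in (\ref{low}). If $F$ is GP with shape $\gamma$ then $T=T_\gamma$, and part (c) shows that both probabilities tend to $\alpha$.

\medskip
\noindent{\bf Proof of the corollary.}
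If $x\geq z_m$ and $\bar F(x)>0$ then $x=Q(t)$ for some $t\geq t_m$, and
\[
\hat p(x)\geq\e^{-t}\,\Pi\{\bar F_\theta(x)\geq\e^{-t}\mid\bm z\}=\bar F(x)\{1-T(t)\}.
\]
So $\bar F(x)>K\hat p(x)$ implies $T(t)>1-1/K$. Now apply (\ref{up}) with $\alpha=1/K$.
\qed

\subsection{Proof of theorem \ref{th:pot}}

We treat the concave case; in the convex case the comparisons from theorem \ref{th:match} are reversed. The number $m$ of excesses tends to infinity in probability. Given $m$, they are a random sample from a member of $\cD[a_N,b_N]$, where $a_N,b_N\to\gamma_0$. For large $N$ these intervals lie in a fixed $[a,b]\subset(-1/2,\infty)$. Since (\ref{key}) holds for every sequence $F_m$, it holds uniformly over the class, and we may condition on $m$.

\medskip
\noindent{\bf The prior for $\xi$.}
Rescale so that $\sigma_0=1$. Then $\bm y^{a_N}\leq\bm z\leq\bm y^{b_N}$. For fixed $r\in(0,r_0]$, monotonicity of the likelihood and part (b) of the lemma give, under the prior (\ref{prior}),
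\[
\Pi(|\theta-\theta_{a_N}|>r\mid\bm z)\leq\frac{L(\theta_{a_N};\bm y^{a_N})\,J_{a_N}(r)}{C_m(\bm y^{b_N})}=\e^{o_P(m)}J_{a_N}(r).
\]
This tends to zero in probability by (\ref{far}), so the posterior for $\xi$ concentrates at $\gamma_0$. The function $\pi_0$ is bounded, and is continuous and positive at $\gamma_0$. Reweighting by it therefore changes the posterior by $o_P(1)$ in total variation, and it suffices to consider $\pi_0=1$.

\medskip
\noindent{\bf The exceedance probability.}
Let $\zeta_N=P(X>u_N)$ and $\delta=\log(\zeta/\zeta_N)$. As $N\zeta_N\to\infty$, the binomial and beta means and variances show that $m^{1/2}\delta$ is tight under the joint law of the data and a posterior draw. The posterior distribution of $\delta$ depends on the data only through $m$, and under it $\delta$ is independent of $\theta$.

A true return level at or above the sample maximum has the form $u_N+Q(t)$ with $t\geq t_m$, and its exceedance probability is $\zeta_N\e^{-t}$. The posterior probability of understating it is the average over $\delta$ of $\Pi\{Q_\theta(t+\delta)<Q(t)\mid\bm z\}$. By theorem \ref{th:match}(i) and (ii), this is at most the average of $T_{\gamma^*}(t,\delta)$. By tightness and part (c) of the lemma, the latter average is $\Phi\{W_m(\gamma^*)\}+o_P(1)$, uniformly in $t\geq t_m$. The result follows from (\ref{key}).
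\qed

\section*{References}
\begin{description}
\item Arendarczyk, M., T. J. Kozubowski and A. K. Panorska (2023). A computational approach to confidence intervals and testing for generalized Pareto index using the Greenwood statistic. {\em REVSTAT} 21, 367--388.

\item Barlow, R. E. and F. Proschan (1966). Tolerance and confidence limits for classes of distributions based on failure rate. {\em Ann. Math. Statist.} 37, 1593--1601.

\item Boucheron, S. and M. Thomas (2015). Tail index estimation, concentration and adaptivity. {\em Electron. J. Statist.} 9, 2751--2792.

\item de Haan, L. and A. Ferreira (2006). {\em Extreme Value Theory: An Introduction}. New York: Springer.

\item Dombry, C., S. A. Padoan and S. Rizzelli (2025). Asymptotic theory for Bayesian inference and prediction: from the ordinary to a conditional Peaks-Over-Threshold method. arXiv:2310.06720.

\item Grimshaw, S. D. (1993). Computing maximum likelihood estimates for the generalized Pareto distribution. {\em Technometrics} 35, 185--191.

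\item Karlin, S. (1968). {\em Total Positivity}, Volume I. Stanford University Press.

\item Lam, H. and C. Mottet (2017). Tail analysis without parametric models: a worst-case perspective. {\em Oper. Res.} 65, 1696--1711.

\item Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. {\em Ann. Probab.} 18, 1269--1283.

\item Northrop, P. J. and N. Attalides (2016). Posterior propriety in Bayesian extreme value analyses using reference priors. {\em Statist. Sinica} 26, 721--743. arXiv:1505.04983.

\item Pickands, J. (1975). Statistical inference using extreme order statistics. {\em Ann. Statist.} 3, 119--131.

\item Pickands, J. (1994). Bayes quantile estimation and threshold selection for the generalized Pareto family. In J. Galambos, J. Lechner and E. Simiu (Eds.), {\em Extreme Value Theory and Applications}, pp. 123--138. Springer.

\item Sasaki, Y. and Y. Wang (2022). On uniform confidence intervals for the tail index and the extreme quantile. arXiv:2210.05074.

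\item Smith, R. L. (1987). Approximations in extreme value theory. Technical Report 205, Center for Stochastic Processes, University of North Carolina.

\item van der Vaart, A. W. (1998). {\em Asymptotic Statistics}. Cambridge University Press.
\end{description}

\end{document}
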